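# DP-SKO: Exact Minimax Rates for Private and Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that serves a new person in each round should keep that person's outcome private, and should not sacrifice her for the benefit of later users. Sarkar, Pandey and Ray Chowdhury (2025) formalized this as minimizing Nash regret under $\epsilon$-differential privacy. For $k$ arms and $T$ rounds in the global model, they obtained $O(\sqrt{k\log T/T}+k\log^2T/(\epsilon T))$.

We show that the minimax Nash regret is, up to universal constants,
$$\min\Big\{1,\ \sqrt{\tfrac kT}+\tfrac{k}{\epsilon T}\log\big(1+\tfrac{\epsilon T}{k}\big)\Big\}.$$
The upper bound follows from a stronger guarantee. Our anytime algorithm, Differentially Private Seeded Knockout (DP-SKO), gives *every* user $t$ expected regret $O(\sqrt{k/t}+k/(\epsilon t))$, which is optimal for each $t$ separately. We also obtain the exact rate in the local model, and the exact rate of $p$-mean regret in the global model for every $p\le1$. Under privacy, fairness costs only a constant factor for $p>-1$, up to an extra $\log k$ at $p=-1$, and a term $k^{|p|}/(\epsilon T)$ for $p<-1$.

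## 1 Introduction

Bandit algorithms assign treatments, lessons and recommendations to people who arrive one at a time. Consider a trial with $k$ drugs and $T$ patients. Later prescriptions depend on earlier outcomes, so they can leak medical information. The learner must also try poor drugs, and this burden may fall on a few predictable patients.

Differential privacy addresses the first concern by limiting the influence of any one outcome on the decisions. The second concern is invisible to **average regret**, which adds up the patients' expected rewards. **Nash regret** (Barman et al., 2023) uses their geometric mean instead, so it is large if some patients can expect almost nothing. The **$p$-mean regret** (Krishna et al., 2025) includes both notions and becomes stricter as $p$ decreases.

Sarkar, Pandey and Ray Chowdhury (2025) combined the two requirements in the DP-NCB algorithms. To our knowledge, theirs are the best known bounds on private Nash regret. They leave logarithmic gaps in both privacy models, and their anytime version in the global model loses another factor $\log T$. They also leave open what can be promised to an individual user, and what privacy costs when $p<0$.

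**Our contributions.** The table compares Nash regret bounds for $\epsilon\le1$. All entries are capped at 1.

| Model | DP-NCB (known $T$) | This paper (anytime) |
|---|---|---|
| Global | $O\Big(\sqrt{\frac{k\log T}{T}}+\frac{k\log^2T}{\epsilon T}\Big)$ | $\Theta\Big(\sqrt{\frac kT}+\frac{k}{\epsilon T}\log\big(1+\frac{\epsilon T}{k}\big)\Big)$ |
| Local | $O\Big(\frac{\log^2T}{\epsilon}\sqrt{\frac kT}\Big)$ | $\Theta\Big(\frac1\epsilon\sqrt{\frac kT}\Big)$ |

- We determine the minimax Nash regret in both models (Theorems 1, 3 and 5). The global bound also adapts optimally to the unknown best mean.
- The same algorithm is minimax optimal for all users simultaneously (Theorems 2, 3 and 5). In the worst case, user $t$ would gain only a constant factor if all earlier rounds were spent exploring on her behalf.
- We determine the minimax $p$-mean regret under global privacy for every fixed $p\le1$ and all $k$, $T$ and $\epsilon\le1$ (Theorem 6). This requires new lower bounds for $p\le-1$.

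Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

**Multi-armed bandits.** There are $k\ge2$ arms. Arm $i$ yields independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. Fix a best arm $i^*$, write $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu^*-\mu_i$, and assume $\mu^*>0$, since otherwise all regrets vanish. In round $t$ the learner pulls $I_t$, which yields reward $X_t$. The ex-ante reward of user $t$ is $m_t=\mathbb E[\mu_{I_t}]$. Define
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^Tm_t\Big)^{1/T},\qquad \mathrm R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}\quad(p\ne0).$$
We set $\mathrm R^0_T=\mathrm{NR}_T$, and the average regret is $\mathrm{AR}_T=\mathrm R^1_T$. By the power mean inequality, $\mathrm R^p_T$ is nonincreasing in $p$.

**Differential privacy.** Let $\Pr[a\mid x]$ be the probability that the learner plays the sequence $a\in[k]^T$ when the rewards are fixed to $x\in[0,1]^T$. The learner is *$\epsilon$-global DP* if $\Pr[a\mid x]\le e^\epsilon\Pr[a\mid x']$ whenever $x$ and $x'$ differ in one entry.

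The learner is *$\epsilon$-local DP* if it sees $X_t$ only through a channel $Q_t$ with $Q_t(\cdot\mid x)\le e^\epsilon Q_t(\cdot\mid x')$ for all $x,x'\in[0,1]$. The channel may depend on the learner's history.

**Conventions.** Throughout, $0<\epsilon\le1$ and $\log$ is the natural logarithm. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ may depend on $p$. We write $\lfloor x\rfloor_2$ for the largest number $2^s\le x$ with $s\in\mathbb Z$.

## 3 A Primer on the Algorithm

Both versions of DP-SKO learn only through *queries*. A query $(i,n)$ pulls arm $i$ in $n$ consecutive rounds and returns a noisy sum of the rewards. In the global model, one $\mathrm{Lap}(1/\epsilon)$ variable is added to the sum. In the local model, each user adds one to her own reward. The noise variance is therefore
$$\tau(n)=2/\epsilon^2\ \ \text{(global)},\qquad \tau(n)=2n/\epsilon^2\ \ \text{(local)}.$$

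**Seeds and caps.** Let $b=\lfloor1/\epsilon\rfloor_2$ and $L_r=2^rb$. Epoch $r=0,1,\dots$ lasts $120L_r$ rounds. A uniformly random permutation $\pi$ assigns arm $\pi(j)$ to *seed* $j$. In epoch $r$, seed $j$ has the *cap*
$$n_{j,r}=\lfloor L_r/\phi_j\rfloor_2,\qquad \phi_j=j\cdot\min\big\{\log^2(ej),\ \log(ek),\ \log^2(e^2k/j)\big\}.\tag{1}$$
The seed is *active* if $n_{j,r}\ge b$. Unequal caps let the learner examine a few arms closely before it can afford to examine all of them. The three terms in $\phi_j$ serve $p<-1$, $p=-1$ and $p>-1$, respectively.

**Phase I (Qualification).** The learner keeps an *incumbent* arm $A_r$, and a counter $N_{j,r}\le n_{j,r}$ for each active seed. With $N=N_{j,r}$, it makes the queries $(\pi(j),N)$ and $(A_r,N)$ and receives $S$ and $S'$. Seed $j$ *passes* if
$$S+64\sqrt{|S|+\tau(N)}+2048\ \ge\ S'.\tag{2}$$
Passing raises the counter and failing lowers it. Each test has only constant confidence. No arm is ever eliminated, so later epochs repair mistakes.

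**Phase II (Knockout).** Each active seed has an *entrant* $B_{j,r}$. This is $\pi(j)$ if $N_{j,r}=n_{j,r}$, and $A_r$ otherwise. The tournament has levels $n=b,2b,4b,\dots,2L_r$.

The contestants at level $n$ are the entrants with $n_{j,r}=n$ and the winners from level $n/2$. They are padded with at most three copies of $A_r$ and divided into heats of four, following a bracket fixed in advance. Each contestant gets its own query of size $n$, and the largest answer wins the heat. The last level has exactly one heat (Lemma 3), and its winner is the next incumbent.

**Random delay.** The two phases take at most $40L_r$ rounds (Appendix C.3), and they start at a random time within the epoch. This spreads the risk of exploration over many users.

> **Algorithm 1: DP-SKO.** Input: $k$, $\epsilon$.
>
> Draw $\pi$ uniformly and set $A_0=\pi(1)$. For $r=0,1,2,\dots$:
>
> 1. Set $N_{j,r}=b$ for each newly active seed, and determine the entrants $B_{j,r}$.
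> 2. Draw $U_r$ uniformly from $\{0,\dots,80L_r-1\}$. Pull $B_{1,r}$ for $U_r$ rounds.
> 3. Run test (2) for each active seed $j$. If it passes, set $N_{j,r+1}=\min\{4N_{j,r},n_{j,r+1}\}$. Otherwise set $N_{j,r+1}=\max\{N_{j,r}/2,b\}$.
> 4. Run the knockout on the entrants from Step 1, and let $A_{r+1}$ be the winner.
> 5. Pull $B_{1,r}$ until the epoch ends.
>
> The rewards in Steps 2 and 5 are not used.

## 4 GDP-SKO: Seeded Knockout in Global DP

GDP-SKO is Algorithm 1 with global queries. For $\mu\in(0,1]$, define
$$\rho_T(\mu)=\min\bigg\{\mu,\ \sqrt{\frac{\mu k}{T}}+\underbrace{\frac{k}{\epsilon T}\log\Big(1+\frac{\epsilon\mu T}{k}\Big)}_{\text{privacy cost}}\bigg\}.$$

**Theorem 1 (Nash regret in the global model).** *On every instance and for every $T\ge1$, GDP-SKO satisfies $\mathrm{NR}_T\le C\rho_T(\mu^*)$.*

This is a consequence of the following guarantee for individual users.

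**Theorem 2 (Every user).** *On every instance and in every round $t$, GDP-SKO satisfies*
$$\mu^*-m_t\le C\Big(\sqrt{\frac{\mu^*k}{t}}+\frac{k}{\epsilon t}\Big)\qquad\text{and}\qquad m_t\ge\frac{\mu^*}{4k}.$$
*Moreover, for each $j\in[k]$ we have $m_t\ge j\mu^*/(4k)$ whenever $t\ge C\phi_j/(\epsilon\mu^*)$.*

**Theorem 3 (Lower bounds).** *Fix an $\epsilon$-global DP learner, $\mu\in(0,1]$ and $t\le T$. Taking suprema over Bernoulli instances with $\mu^*\le\mu$,*
$$\sup\mathrm{NR}_T\ge\sup\mathrm{AR}_T\ge c\rho_T(\mu),\qquad \sup\,(\mu^*-m_t)\ge c\min\Big\{\mu,\sqrt{\frac{\mu k}{t}}+\frac{k}{\epsilon t}\Big\}.$$

The learner in Theorem 3 may know $T$, $t$ and $\mu$. GDP-SKO knows none of them.

**Remark 1 (Privacy cost).** Take $k$ constant and $\epsilon=T^{-1/2}$. The DP-NCB bound is then $O(\log^2T/\sqrt T)$, or $O(\log^3T/\sqrt T)$ for the anytime version, and the lower bound quoted with it is $\Omega(1/\sqrt T)$. The true rate is $\log T/\sqrt T$. The remaining logarithm is the harmonic sum of the per-user costs $k/(\epsilon t)$.

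**Remark 2 (Large budgets).** If $\epsilon>1$, run the algorithm with $\epsilon=1$. Since $\log(1+x)\le\sqrt x$, its Nash regret is $O(\min\{\mu^*,\sqrt{\mu^*k/T}\})$. This is optimal, because the corresponding part of Theorem 3 does not use privacy.

**Theorem 4 (Privacy guarantee).** *GDP-SKO is $\epsilon$-global DP for every horizon.*

The reason is that each reward enters at most one query. Appendix B gives the proof.

## 5 LDP-SKO: Seeded Knockout in Local DP

LDP-SKO is Algorithm 1 with local queries.

**Theorem 5 (Nash regret in the local model).** *LDP-SKO is $\epsilon$-local DP. On every instance and for all $t,T\ge1$,*
$$\mathrm{NR}_T\le C\min\Big\{1,\frac1\epsilon\sqrt{\frac kT}\Big\},\qquad \mu^*-m_t\le C\min\Big\{1,\frac1\epsilon\sqrt{\frac kt}\Big\}.$$
*In the worst case, no $\epsilon$-local DP learner improves either bound by more than a constant factor.*

## 6 Analysis and Proof Sketch

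One argument covers both models. For real $n>0$, put
$$w(n)=\frac{\sqrt{n\mu^*+\tau(n)}}{n}.$$
This bounds the standard deviation of the mean estimated from a query of size $n$. We use only second moments and take no union bound over arms or rounds, which is how the logarithms are avoided.

*The incumbent is good.* The counter of the best arm drifts toward its cap. Whenever it is there, the knockout returns an arm with expected gap $O(w(\text{cap}))$. A potential that multiplies the incumbent's gap by the counter's lag contracts in each epoch (Lemma 4).

*Bad arms are cheap.* An arm's counter shrinks in expectation once it is large enough to reveal that the arm is worse than the incumbent. Hence the two phases of epoch $r$ have total expected regret $O(L_rw(L_r/k))$ (Lemmas 3 and 5).

*Every user is protected.* The random delay divides this total among $\Theta(L_r)$ users. Early on, the best arm is among the top $j$ seeds with probability $j/k$, which gives the lower bounds on $m_t$ (Lemma 6). Lemma 7 then converts these per-user bounds into welfare bounds.

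Complete proofs are in Appendix C.

## 7 Stricter Fairness under Global Privacy

Let $\mathcal R^p_T$ be the infimum, over $\epsilon$-global DP learners, of the worst-case value of $\mathrm R^p_T$.

**Theorem 6 (All $p$-means).** *Fix $p\le1$. For all $k\ge2$, $T\ge1$ and $\epsilon\le1$,*
$$\mathcal R^p_T=\Theta_p\bigg(\min\Big\{1,\ \sqrt{\frac kT}+\frac{k\log(1+\epsilon T/k)+\Gamma_p}{\epsilon T}\Big\}\bigg),$$
*where*
$$\Gamma_p=\begin{cases}0,&p>-1,\\ k\log k\cdot\log\Big(1+\min\Big\{k,\dfrac{\epsilon T}{k\log k}\Big\}\Big),&p=-1,\\ k^{|p|},&p<-1.\end{cases}$$
*GDP-SKO attains these rates without knowing $p$ or $T$, with one exception. When $p=-1$ and $k\log k<\epsilon T<k^2\log k$, we replace (1) by caps that depend on $T$.*

**Remark 3 (The threshold $p=-1$).** Let $\epsilon\le1/k$ and $\epsilon T=k^2$. The minimax Nash regret is then of order $(\log k)/k$, while $\mathcal R_T^{-1}$ is of order $(\log^2k)/k$. A private learner needs about $1/(\epsilon\mu^*)$ pulls of a good arm before it can react to it. Since $\mu^*$ is unknown, it must divide its exploration among many possible scales. At $p=-1$ these scales matter equally.

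## 8 Conclusion

We have determined the minimax Nash regret under global and local privacy, and the minimax $p$-mean regret under global privacy. The upper bounds come from an algorithm that is minimax optimal for each user separately. Our constants are large and unoptimized, and we report no experiments. Practical constants and approximate differential privacy are natural next questions.

# Appendix

## A Related Work

**Private bandits.** For average regret under global privacy, Sajed and Sheffet (2019) proved the bound $O(\sqrt{k\log T/T}+k\log T/(\epsilon T))$. Azize and Basu (2022) and Luu (2026) give minimax lower bounds of order $\sqrt{k/T}+k/(\epsilon T)$, and Azize et al. (2025) give sharp instance-dependent asymptotics.

Luu also reports that a 2026 preprint by Dewasurendra states a sharper minimax rate for average regret under pure privacy. We have not seen that preprint, and we claim no novelty for the case $p=1$. An upper bound on average regret does not imply Theorem 1 or 2.

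Using each reward in only one noisy batch follows Sajed and Sheffet (2019) and Azize and Basu (2022). Lemma 8 is a version of the inequality of Karwa and Vadhan (2018), which Azize and Basu adapted to bandits. Lemma 10 is a finite-time form of the argument of Shariff and Sheffet (2018). In the local model, the lower bound on average regret is due to Basu et al. (2019), and Ren et al. (2020) use the same local mechanism as we do.

**Welfare in bandits.** Nash and $p$-mean regret without privacy are studied by Barman et al. (2023), Krishna et al. (2025), and Sarkar, Pandey and Ray Chowdhury (2026). The data-dependent width in (2) resembles the Nash confidence bound of Barman et al.

Sarkar, Dutta and Ray Chowdhury (2026) obtain the non-private rate $\widetilde\Theta(\sqrt{k^{\max(1,|p|)}/T})$ for sub-Gaussian rewards and $p<0$. Their lower bound uses Gaussian arms, so it does not conflict with Theorem 6. We borrow three ideas from them: random ranks with harmonic budgets, mixing exploration with pulls of a safe arm, and lower-bound instances with a single nonzero arm. Playing an incumbent between private explorations also appears in Luu (2026). Liu et al. (2024) study non-private, high-probability guarantees that hold in every round.

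**Tournaments and self-correcting tests.** Knockouts with growing match lengths, and random walks that undo errors, go back to Feige et al. (1994). Median elimination (Even-Dar et al., 2006) removes a factor $\log k$ in a related way. Auer and Chiang (2016) halve and double sampling rates in response to constant-confidence tests, and Chen et al. (2026) give a private version of that scheme.

## B Privacy Analysis

**Proof of Theorem 4.** Fix a horizon $T$, the permutation and the delays. Let $s_1,\dots,s_h$ be the answers to the queries completed by round $T$. The arm sequence is a function of these answers. The set $E_l$ of rounds used by query $l$ is determined by $s_1,\dots,s_{l-1}$, and these sets are disjoint. For a fixed reward sequence $x$, the answers therefore have density
$$\prod_{l=1}^h\frac\epsilon2\exp\Big(-\epsilon\Big|s_l-\sum_{t\in E_l}x_t\Big|\Big).$$
Changing one $x_t$ changes at most one factor, by a ratio of at most $e^\epsilon$. Integrating over the answers that produce a given arm sequence, and averaging over the permutation and delays, proves the theorem. The argument holds for any deterministic caps. ∎

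In LDP-SKO, each user sends either $X_t+\mathrm{Lap}(1/\epsilon)$ or nothing. So that algorithm is $\epsilon$-local DP.

## C Missing Proofs

### C.1 Basic facts

We generate each query from its own fresh randomness, independent of the delays. Let $\mathcal F_r$ be the history before epoch $r$, including $\pi$. A reward from arm $i$ has variance at most $\mu_i\le\mu^*$. Hence the answer to a query $(i,n)$ has mean $n\mu_i$ and variance at most $n^2w(n)^2$.

Let $n^*=1/(\epsilon\mu^*)$ in the global model and $n^*=1/(\epsilon\mu^*)^2$ in the local model. In both models, the definition of $w$ gives
$$\frac{w(n)}{\lambda}\le w(\lambda n)\le\frac{w(n)}{\sqrt\lambda}\ \ (\lambda\ge1),\qquad w(n)\ge1\ \ (n\le b),\qquad w(n^*)\le2\mu^*.\tag{3}$$
In particular, $w(n)$ is decreasing and $nw(n)$ is nondecreasing.

Call a deterministic family of caps *admissible* if every cap is a power of two and:

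- (A1) $L_r=n_{1,r}\ge n_{2,r}\ge\dots\ge n_{k,r}\ge L_r/(8k)$;
- (A2) $n_{j,r+1}\in\{n_{j,r},2n_{j,r}\}$;
- (A3) $\sum_{j\text{ active}}n_{j,r}\le6L_r$.

For admissible caps, a seed has cap exactly $b$ when it becomes active, and it stays active. Its counter is always a power of two in $[b,n_{j,r}]$.

**Lemma 1.** *We have $\sum_j1/\phi_j\le4$, and the caps (1) are admissible. For $p=-q\le0$,*
$$k^q\sum_{j=1}^k\frac{\phi_j}{j^{q+1}}\le C_pH_p,\qquad H_p:=\begin{cases}k,&q<1,\\k\log^2(ek),&q=1,\\k^q,&q>1.\end{cases}$$

*Proof.* The function $x\log^2(e^2k/x)$ is nondecreasing on $(0,k]$. So $\phi_j$ is nondecreasing, with $\phi_1=1$ and $\phi_k\le4k$. This gives (A1), and (A2) is immediate. Condition (A3) follows from
$$\sum_j\frac1{\phi_j}\le\Big(1+\int_1^\infty\frac{dx}{x\log^2(ex)}\Big)+\sum_{j\le k}\frac1{j\log(ek)}+\int_0^k\frac{dx}{x\log^2(e^2k/x)}\le2+1+\frac12.$$
For the last claim, use the third term of $\phi_j$ if $q<1$, the second if $q=1$, and the first if $q>1$. The resulting bounds are $k\int_0^1x^{-q}\log^2(e^2/x)\,dx$, $\;k\log^2(ek)$ and $k^q\sum_{j\ge1}j^{-q}\log^2(ej)$. ∎

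Lemmas 2–6 hold in both models and for any admissible caps. In them, sums over $j$ run over the active seeds. Write
$$D_r=\Delta_{A_r},\qquad \bar w_r=w\big(L_r/(8k)\big).$$
By (A1), $w(n_{j,r})\le\bar w_r$ for all $j$.

### C.2 One epoch

**Lemma 2 (Test).** *Consider test (2) for arm $i$ against incumbent $A$, with batch size $N$.*

*(a) If $i=i^*$, the test is passed with probability at least $1-2^{-9}$.*

*(b) If $\mu_A-\mu_i>3200\,w(N)$, it is failed with probability at least $1-2^{-9}$.*

*Proof.* Let $\sigma=Nw(N)\ge1$ and $u=\sqrt{|S|+\tau(N)}$. By Chebyshev's inequality, both $S$ and $S'$ are within $32\sigma$ of their means with probability at least $1-2^{-9}$. Assume this event.

(a) We have $\sigma^2=N\mu^*+\tau(N)\le u^2+32\sigma$, so $\sigma\le u+32$. Thus $S'-S\le64\sigma\le64u+2048$.

(b) We have $u^2\le\sigma^2+32\sigma$, so $u\le\sigma+16$ and $64u+2048\le3136\sigma$. On the other hand, $S'-S>3200\sigma-64\sigma=3136\sigma$. ∎

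**Lemma 3 (Knockout).** *The knockout in epoch $r$ ends with a single heat and uses at most $28L_r$ pulls. For every active $j$,*
$$\mathbb E[D_{r+1}\mid\mathcal F_r]\le\Delta_{B_{j,r}}+7w(n_{j,r}).\tag{4}$$
*Given $\mathcal F_r$, the expected sum of the gaps of all its pulls is at most*
$$2\sum_jn_{j,r}\Delta_{B_{j,r}}+24L_rD_r+56L_r\bar w_r.\tag{5}$$

*Proof.* Condition on $\mathcal F_r$ and drop the index $r$.

*Size.* Let $h_n$ be the number of heats at level $n$, with $h_{b/2}=0$. Then $h_n=\lceil(\#\{j:n_j=n\}+h_{n/2})/4\rceil$. Since $\lceil\lceil x\rceil/4\rceil=\lceil x/4\rceil$, induction gives
$$h_n=\Big\lceil\frac14\sum_{j:\,n_j\le n}(n_j/n)^2\Big\rceil.$$
By (A1) and (A3), $0<\sum_jn_j^2\le6L^2$, so $h_{2L}=1$. The levels sum to at most $4L$, so the number of pulls is
$$\sum_n4nh_n\le4\sum_nn+\sum_j\sum_{n\ge n_j}\frac{n_j^2}{n}\le16L+2\sum_jn_j\le28L.$$

*One heat.* Condition on the four contestants of a heat at level $n$. Let $e_a$ be the error in the estimated mean of contestant $a$, and let $W$ be the winner. For each fixed $a$ we have $\Delta_W-\Delta_a\le e_W-e_a$. Also $\mathbb Ee_a=0$ and $\mathbb Ee_W\le(\sum_{a'}\mathbb Ee_{a'}^2)^{1/2}\le2w(n)$. Therefore
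$$\mathbb E\Delta_W\le\min_a\Delta_a+2w(n).\tag{6}$$
Apply (6) along the path in the bracket from entrant $j$ to the final. By (3), the errors add up to at most $2w(n_j)\sum_{s\ge0}2^{-s/2}\le7w(n_j)$. This proves (4).

*Cost.* Let $G_n$ be the expected sum of the gaps of all contestants at level $n$, including the padding, with $G_{b/2}=0$. Heats occur only at levels where $w(n)\le\bar w$. Bounding the minimum in (6) by the average gives
$$G_n\le\sum_{j:\,n_j=n}\Delta_{B_j}+3D+\tfrac14G_{n/2}+2h_{n/2}\bar w.$$
Multiply by $n$ and sum over the levels. The cost $Q=\sum_nnG_n$ then satisfies
$$Q\le\sum_jn_j\Delta_{B_j}+12LD+\tfrac12Q+28L\bar w,$$
which is (5). ∎

### C.3 Across epochs

Write $\mathbb E_\pi$ and $\Pr_\pi$ for expectation and probability given $\pi$. Let $J$ be the seed of $i^*$, and let $v_r=w(n_{J,r})$. By (A1), (A2) and (3), we have $v_r\le\bar w_r$ and $v_r\le2v_{r+1}$.

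**Lemma 4 (Incumbent).** *For all $r$, $\mathbb E_\pi D_r\le40v_r$. If $J$ is active in epoch $r$, then $\Pr_\pi[B_{J,r}=i^*]\ge5/6$.*

*Proof.* Let $r_0$ be the first epoch in which $J$ is active. For $r\le r_0$ we have $D_r\le1\le v_r$. For $r\ge r_0$, define the lag
$$Y_r=(n_{J,r}/N_{J,r})^3\in\{1,8,64,\dots\},$$
so that $Y_{r_0}=1$. If seed $J$ passes, then $Y_{r+1}\le\max\{1,Y_r/8\}$. In all cases $Y_{r+1}\le64Y_r$. By Lemma 2(a),
$$\mathbb E[Y_{r+1}\mid\mathcal F_r]\le\max\{1,Y_r/8\}+Y_r/8.\tag{7}$$
The right side equals $Y_r/4$ when $Y_r>1$, and it is always at most $1+Y_r/4$. By induction, $\mathbb E_\pi Y_r\le4/3$. Markov's inequality gives $\Pr_\pi[Y_r\ge8]\le1/6$. Since $Y_r=1$ implies $B_{J,r}=i^*$, the second claim follows.

Next, (4) with $j=J$ gives
$$\mathbb E[D_{r+1}\mid\mathcal F_r]\le D_r\mathbf 1\{Y_r>1\}+7v_r.$$
The entrants are fixed before the tests, and the two phases use different queries. So $D_{r+1}$ and $Y_{r+1}$ are independent given $\mathcal F_r$. Together with (7), this yields
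$$\mathbb E_\pi[D_{r+1}Y_{r+1}]\le\tfrac14\mathbb E_\pi[D_rY_r]+\tfrac{28}{3}v_r.$$
If $\mathbb E_\pi[D_rY_r]\le40v_r$, the right side is at most $20v_r\le40v_{r+1}$. The bound holds at $r_0$, so it holds for all $r\ge r_0$. Finally, $Y_r\ge1$. ∎

**Lemma 5 (Counters).** *Let $\Psi_{j,r}=\Delta_{\pi(j)}\mathbb E_\pi N_{j,r}$. Then*
$$\Psi_{1,r}\le2^{16}L_rv_r,\qquad\sum_j\Psi_{j,r}\le6\cdot2^{16}L_r\bar w_r.$$

*Proof.* Fix an active seed $j$ and condition on $\mathcal F_r$. Write $\Delta=\Delta_{\pi(j)}$, $N=N_{j,r}$ and $N'=N_{j,r+1}$.

Suppose first that $\Delta>D_r+3200w(N)$. Then $w(N)<1$, so $N\ge2b$ by (3), and a failure halves the counter. Lemma 2(b) gives $\mathbb E[N'\mid\mathcal F_r]\le N/2+2^{-9}\cdot4N\le3N/4$.

Otherwise, since $N'\le4N$ and $nw(n)$ is nondecreasing,
$$\Delta N'\le4n_{j,r}\big(D_r+3200\,w(n_{j,r})\big).$$

Combining the two cases with Lemma 4,
$$\Psi_{j,r+1}\le\tfrac34\Psi_{j,r}+12960\,n_{j,r}\max\{v_r,w(n_{j,r})\}.\tag{8}$$

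For $j=1$, the last term is $12960L_rv_r$. The sequence $L_rv_r$ is nondecreasing, and $\Psi_{1,0}\le b\le L_0v_0$. Since $12960\le2^{14}$, induction proves the first claim.

For the second claim, a seed that becomes active in epoch $r$ has $\Psi_{j,r}\le b\le n_{j,r}w(n_{j,r})$. By (A3), these seeds together contribute at most $6L_r\bar w_r$. This covers $r=0$. Summing (8) and using that $L_r\bar w_r$ is nondecreasing, we get
$$\sum_j\Psi_{j,r+1}\le\tfrac34\sum_j\Psi_{j,r}+6\cdot12961\,L_{r+1}\bar w_{r+1}.$$
Since $12961\le2^{14}$, induction completes the proof. ∎

**Lemma 6 (One user).** *Let round $t$ lie in epoch $r$. Then $t<240L_r$, and:*

*(a) $\mu^*-m_t\le2^{18}\bar w_r\le Cw(t/k)$;*

*(b) $m_t\ge j\mu^*/(4k)$ if $j=1$ or $n_{j,r}\ge2^{38}n^*$.*

*Proof.* Epochs $0,\dots,r$ have total length less than $240L_r$.

Put $V_j=N_{j,r}\Delta_{\pi(j)}+n_{j,r}D_r$. This bounds the sum of the gaps of the pulls in the test of seed $j$. By the definition of the entrants, it also bounds $n_{j,r}\Delta_{B_{j,r}}$. Lemmas 4 and 5 give
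$$\mathbb E_\pi\Delta_{B_{1,r}}\le\frac{\mathbb E_\pi V_1}{L_r}\le2^{17}v_r,\qquad\sum_j\mathbb E_\pi V_j\le6(2^{16}+40)L_r\bar w_r.\tag{9}$$

Let $a_1,\dots,a_\ell$ be the arms pulled in Steps 3 and 4. The length $\ell$ is $\mathcal F_r$-measurable. By (A3) and Lemma 3, it is at most $12L_r+28L_r=40L_r$, so these steps fit into the epoch. By (5), (9) and Lemma 4,
$$\mathbb E_\pi\sum_{u\le\ell}\Delta_{a_u}\le3\sum_j\mathbb E_\pi V_j+(24\cdot40+56)L_r\bar w_r\le2^{21}L_r\bar w_r.$$

The delay $U_r$ is independent of $\mathcal F_r$ and $(a_u)$ jointly. For each $u$, at most one value of $U_r$ places pull $u$ at round $t$. Hence
$$\mu^*-m_t\le\mathbb E\Delta_{B_{1,r}}+\frac{2^{21}L_r\bar w_r}{80L_r}\le2^{18}\bar w_r.$$
By (3), $\bar w_r\le w(t/(1920k))\le1920\,w(t/k)$. This proves (a).

Given $\mathcal F_r$, round $t$ falls outside Steps 3 and 4 with probability at least $1/2$. So $m_t\ge\frac12\mathbb E\mu_{B_{1,r}}$. Since $\Pr[J\le j]=j/k$, it suffices to show that $\mathbb E_\pi\mu_{B_{1,r}}\ge\mu^*/2$ whenever $J\le j$.

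For $j=1$, this follows from the second claim of Lemma 4, because seed 1 is always active. If $n_{j,r}\ge2^{38}n^*$ and $J\le j$, then (A1) and (3) give $v_r\le2^{-18}\mu^*$, and (9) applies. ∎

### C.4 Proofs of the upper bounds

**Proof of Theorem 2.** In the global model, $w(t/k)\le\sqrt{\mu^*k/t}+\sqrt2\,k/(\epsilon t)$. So Lemma 6(a) gives the first bound. The caps (1) satisfy $n_{j,r}>L_r/(2\phi_j)>t/(480\phi_j)$. Hence, in either model, Lemma 6(b) gives
$$m_t\ge\frac{j\mu^*}{4k}\qquad\text{if }j=1\text{ or }t\ge2^{47}\phi_jn^*.\tag{10}$$
This proves the remaining claims. ∎

**Lemma 7 (From users to welfare).** *Suppose that $m_t\ge\mu^*/(4k)$ for all $t$, and that $m_t\ge j\mu^*/(4k)$ for all $t\ge t_j$, where $j=2,\dots,k$. Then for $p=-q\le0$,*
$$\mathrm R^p_T\le4^{q+1}\mathrm{AR}_T+\frac{2(8k)^q\mu^*}{T}\sum_{j=2}^k\frac{t_j}{j^{q+1}}.$$

*Proof.* Let $x_t=m_t/\mu^*$ and $F=\frac1T\sum_t\int_{x_t}^1u^{-q-1}du$. The $p$-mean of the $x_t$ equals $e^{-F}$ if $q=0$, and $(1+qF)^{-1/q}\ge e^{-F}$ if $q>0$. Thus $\mathrm R_T^p\le\mu^*F$. Now
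$$TF=\int_0^1u^{-q-1}\,\#\{t\le T:x_t<u\}\,du.$$
The range $u\le1/(4k)$ contributes nothing. The range $u>1/4$ contributes at most $4^{q+1}\sum_t(1-x_t)=4^{q+1}T\,\mathrm{AR}_T/\mu^*$.

On $(\frac{j-1}{4k},\frac j{4k}]$ with $2\le j\le k$, the count is at most $t_j$. The integral of $u^{-q-1}$ over this interval is at most $(4k)^q(j-1)^{-q-1}\le2(8k)^qj^{-q-1}$. ∎

Lemmas 1 and 7 and inequality (10) show that, with the caps (1) and in either model,
$$\mathrm R^p_T\le C_p\Big(\mathrm{AR}_T+\frac{\mu^*n^*H_p}{T}\Big)\qquad(p\le0).\tag{11}$$

**Proof of Theorem 1.** We have
$$\sum_{t=1}^T\min\Big\{\mu^*,\frac k{\epsilon t}\Big\}\le\int_0^T\frac{2\mu^*\,ds}{1+\epsilon\mu^*s/k}=\frac{2k}\epsilon\log\Big(1+\frac{\epsilon\mu^*T}k\Big).$$
Sum Lemma 6(a) over $t$, using also $\mu^*-m_t\le\mu^*$. For any admissible caps, this gives
$$\mathrm{AR}_T\le C\rho_T(\mu^*).\tag{12}$$
Since $\log(1+z)\ge(\log2)\min\{1,z\}$, we also have
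$$\min\{\mu,\ k/(\epsilon T)\}\le\rho_T(\mu)/\log2.\tag{13}$$
In the global model $\mu^*n^*=1/\epsilon$, and always $\mathrm R^p_T\le\mu^*$. So (11)–(13) give $\mathrm R^p_T\le C_p\rho_T(\mu^*)$ for all $p\in(-1,0]$. The case $p=0$ is the theorem. ∎

**Upper bounds in Theorem 5.** In the local model, $w(t/k)\le\sqrt{3k/t}/\epsilon$. So Lemma 6(a) gives the per-user bound, and summing it gives $\mathrm{AR}_T\le C\sqrt{k/T}/\epsilon$. If $\mu^*\le\sqrt{k/T}/\epsilon$, the Nash bound is trivial. Otherwise
$$\frac{\mu^*n^*H_0}{T}=\frac{k}{\epsilon^2\mu^*T}\le\frac1\epsilon\sqrt{\frac kT},$$
and (11) applies. ∎

**Upper bounds in Theorem 6.** The case $p\in(-1,0]$ was just proved, and $p\in(0,1]$ follows by monotonicity. For $p<-1$, use (11) and (12).

Let $p=-1$ and $y=\epsilon T/(k\log k)$, so that
$$\frac{\Gamma_{-1}}{\epsilon T}=\frac{\log(1+\min\{k,y\})}{y}.\tag{14}$$
If $y\le1$, this is at least $\log2$ and the bound is trivial. If $y\ge k$, then $H_{-1}\le C\Gamma_{-1}$, and (11) and (12) suffice.

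Now let $1<y<k$. Put $M=2^{39}y/\epsilon$ and $\Lambda=1+\log(M/b)\le C\log(1+y)$, and use the caps
$$n_{j,r}=\Big\lfloor\max\Big\{\frac{L_r}{\phi_j},\ \min\Big\{\frac{L_r}{j\Lambda},M\Big\}\Big\}\Big\rfloor_2.$$
The quantity being rounded is nonincreasing in $j$, equals $L_r$ at $j=1$, and is at least $L_r/(4k)$. From one epoch to the next it grows by a factor in $[1,2]$. So (A1) and (A2) hold.

For (A3), the seeds at which the first term attains the maximum contribute at most $4L_r$. Let $X=L_r/\Lambda$. The other active seeds have $j\le X/b$, and they contribute at most
$$\int_0^{X/b}\min\{X/x,M\}\,dx=X\big(1+\log(M/b)\big)=L_r.$$
Thus the caps are admissible.

If $\mu^*\le1/y$, the regret is at most $1/y$, which suffices by (14). Otherwise $M\ge2^{39}n^*$. By Lemma 6(b), Lemma 7 then applies with $t_j=2^{47}j\Lambda n^*$. Together with (12), it gives
$$\mathrm R_T^{-1}\le C\rho_T(1)+\frac{C\Lambda k\log k}{\epsilon T},$$
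as required. ∎

### C.5 Proofs of the lower bounds

All instances in this section are Bernoulli. Let $T_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$. Unless stated otherwise, the learner is $\epsilon$-global DP.

**Lemma 8 (Change of measure).** *Let $P$ and $P'$ be the laws of the arm sequence under two instances that differ only in the mean of arm $i$, by $\delta$. If arm $i$ occurs $n$ times in $a\in[k]^t$, where $t\le T$, then*
$$P'(I_{1:t}=a)\le e^{2\epsilon\delta n}P(I_{1:t}=a).$$

*Proof.* Summing over continuations shows that the privacy inequality also holds for prefixes. Let $F(\theta_1,\dots,\theta_t)$ be the expectation of $\Pr[a\mid x]$ for independent $x_s\sim\mathrm{Ber}(\theta_s)$. Then $P(I_{1:t}=a)=F(\mu_{a_1},\dots,\mu_{a_t})$, and similarly for $P'$.

As a function of one coordinate, $F=(1-\theta_s)F_0+\theta_sF_1$. Privacy gives $|F_1-F_0|\le(e^\epsilon-1)\min\{F_0,F_1\}\le2\epsilon F$. So moving $\theta_s$ by $\delta$ multiplies $F$ by at most $1+2\epsilon\delta$. Exactly $n$ coordinates move. ∎

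**Lemma 9 (Testing).** *Let $\xi\in[t]$ be a random round, independent of the interaction, and let $\mu\in(0,1]$. Some instance with $\mu^*\le\mu$ has $\mathbb E\Delta_{I_\xi}\ge\delta/4$, where*
$$\delta=\tfrac18\min\big\{\mu,\ \max\{\sqrt{\mu k/t},\ k/(\epsilon t)\}\big\}.$$
*For an $\epsilon$-local DP learner, the same holds with $\mu=1$ and $\delta=\frac1{12}\min\{1,\sqrt{k/t}/\epsilon\}$.*

*Proof.* Let $P_0$ be the law of $I_{1:t}$ when all means equal $\mu/2$. Let $P_i$ be its law when the mean of arm $i$ is raised by $\delta$. Put $\eta=\frac1k\sum_i\mathrm{TV}(P_0,P_i)$. If $\eta\le1/4$, then $\frac1k\sum_iP_i(I_\xi=i)\le\frac1k+\frac14\le\frac34$, and the claim follows. We bound $\eta$ using $\sum_i\mathbb E_0T_i(t)=t$.

The divergence from $\mathrm{Ber}(\mu/2)$ to $\mathrm{Ber}(\mu/2+\delta)$ is at most $8\delta^2/\mu$. The chain rule, Pinsker's inequality and Jensen's inequality give $\eta\le2\delta\sqrt{t/(\mu k)}$.

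Lemma 8 gives $\mathrm{TV}(P_0,P_i)\le\mathbb E_0[1-e^{-2\epsilon\delta T_i(t)}]$, so also $\eta\le2\epsilon\delta t/k$. One of these two bounds is at most $1/4$.

In the local model we use Theorem 1 of Duchi et al. (2018): an $\epsilon$-private channel maps two laws at total variation distance $\delta$ to laws with KL divergence at most $4(e^\epsilon-1)^2\delta^2$. This is at most $16\epsilon^2\delta^2$. The chain rule and Pinsker's inequality now give $\eta\le\epsilon\delta\sqrt{8t/k}\le1/4$. ∎

**Lemma 10 (The logarithm).** *Over instances with $\mu^*\le\mu$,*
$$\sup\mathrm{AR}_T\ge\frac{k}{32\epsilon T}\log\Big(1+\frac{\epsilon\mu T}k\Big).$$

*Proof.* Let $R=T\sup\mathrm{AR}_T$, which is positive by Lemma 9, and let $x=16\epsilon R/k$. We claim that $R\ge\frac{\mu T}8e^{-x}$. This is clear if $R\ge\mu T/8$, so assume otherwise.

On the instance with means $(\mu/2,0,\dots,0)$, some arm $i\ne1$ has $\mathbb ET_i(T)\le4R/(\mu k)$. Put $n=8R/(\mu k)\le T/2$. By Markov's inequality, the event $\{T_i(T)\le n\}$ has probability at least $1/2$.

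Now raise the mean of arm $i$ to $\mu$. By Lemma 8, the event still has probability at least $\frac12e^{-2\epsilon\mu n}=\frac12e^{-x}$. On this event, at least $T/2$ pulls have gap at least $\mu/2$. This proves the claim.

It follows that $e^{2x}-1\ge xe^x\ge2\epsilon\mu T/k$, so $x\ge\frac12\log(1+\epsilon\mu T/k)$. ∎

**Proof of Theorem 3 and of the lower bounds in Theorem 5.** For the per-user bounds, apply Lemma 9 with $\xi=t$. For average regret, apply it with $t=T$ and $\xi$ uniform on $[T]$. In the global model, take the larger of this bound and that of Lemma 10. Finally, $\mathrm{NR}_T\ge\mathrm{AR}_T$. ∎

**Lower bounds in Theorem 6.** Theorem 3 gives $\mathcal R_T^p\ge c\rho_T(1)$ for all $p\le1$. It remains to show that, for $p=-q\le-1$,
$$\mathcal R^p_T\ge c_p\min\{1,\Gamma_p/(\epsilon T)\}.$$
If $k<128$ or $\epsilon T<k$, this follows from Theorem 3 and (13). So assume $k\ge128$ and $\epsilon T\ge k$.

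*Step 1: one scale.* Let $P_0$ be the law of the arm sequence when all rewards are zero, and define
$$g_t(n)=\sum_iP_0\big(T_i(t)\ge n\big)\le t/n.$$
Fix an integer $n\ge1/\epsilon$. Let $P_i$ be the law when arm $i$ has mean $1/(\epsilon n)$ and all other arms have mean zero.

The event $\{I_t=i\}$ is contained in the union of $\{I_t=i,\ T_i(t)<n\}$ and $\{T_i(t)\ge n\}$. The latter event is a disjoint union of prefixes that end at the $n$-th pull of arm $i$. By Lemma 8, each of the two events is at most $e^2<8$ times as likely under $P_i$ as under $P_0$. Hence
$$\bar x_t(n):=\frac1k\sum_iP_i(I_t=i)\le\frac8k\big(1+g_t(n)\big).\tag{15}$$

Let $\Sigma(n)=\sum_{t\le T}(\bar x_t(n)^{-q}-1)$, a sum of nonnegative and possibly infinite terms. By convexity, some $i$ has $\sum_tP_i(I_t=i)^{-q}\ge T+\Sigma(n)$. On that instance $m_t=P_i(I_t=i)/(\epsilon n)$, so
$$\mathrm R_T^p\ge\frac{1-(1+\Sigma(n)/T)^{-1/q}}{\epsilon n}\ge\frac{1-2^{-1/q}}{\epsilon n}\min\Big\{1,\frac{\Sigma(n)}T\Big\}.\tag{16}$$
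The last step uses the concavity of $s\mapsto1-(1+s)^{-1/q}$.

Below we use the scales $n_s=2^s\lceil1/\epsilon\rceil$, which satisfy $2^s\le\epsilon n_s\le2^{s+1}$.

*Step 2: $q>1$.* Note that $n_0\le T$. For $t\le n_0$, (15) gives $\bar x_t(n_0)\le16/k\le1/2$. So $\Sigma(n_0)\ge\frac12n_0(k/16)^q$, and (16) gives $\mathrm R_T^p\ge c_p\min\{1,k^q/(\epsilon T)\}$.

*Step 3: $q=1$.* Here we use that the same function $g_t$ constrains all scales. Let $d=\lfloor\log_2(k/32)\rfloor\ge2$, so that $n_d\le T$. Fix an integer $1\le\ell\le d/2$. For $0\le s<\ell\le u\le d$, put
$$\beta_{s,u}=2^{s-u}\big(1+g_{n_u}(n_s)\big).$$
On every sample path, $\sum_sn_s\mathbf 1\{T_i(t)\ge n_s\}\le2T_i(t)$. Summing over $i$ gives $\sum_sn_sg_t(n_s)\le2t$. So for each $u$ we have $\sum_{s<\ell}\beta_{s,u}\le1+2=3$, and by Cauchy–Schwarz,
$$\sum_{s<\ell}\frac1{\beta_{s,u}}\ge\frac{\ell^2}3.\tag{17}$$

Consider the $n_u/2$ rounds $t\in(n_{u-1},n_u]$. Since $g_t$ is nondecreasing in $t$, (15) gives
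$$\bar x_t(n_s)\le\frac8k\,2^{u-s}\beta_{s,u}\le\frac8k(1+2^d)\le\frac12.$$
For $x\le1/2$ we have $x^{-1}-1\ge1/(2x)$. So these rounds contribute at least $kn_s/(32\beta_{s,u})$ to $\Sigma(n_s)$.

There are at least $d/2$ values of $u$, and their sets of rounds are disjoint. By (17),
$$\sum_{s<\ell}\frac{\Sigma(n_s)}{n_s}\ge\frac{kd\ell^2}{192}.$$
Hence some $s<\ell$ has $\Sigma(n_s)\ge n_skd\ell/192$. With $y=\epsilon T/(k\log k)$, inequality (16) gives an instance on which
$$\mathrm R_T^{-1}\ge\frac12\min\Big\{2^{-\ell},\frac{kd\ell}{192\,\epsilon T}\Big\}\ge c\min\Big\{2^{-\ell},\frac\ell y\Big\}.$$

Choose $\ell=\max\{1,\lfloor\frac12\min\{d,\log_2y\}\rfloor\}$. Then $\ell\ge c\log(1+\min\{k,y\})$ and
$$2^{-\ell}\ge\tfrac12\min\{1,y^{-1/2}\}\ge\frac{\log(1+y)}{2y}.$$
By (14), the regret is at least $c\,\Gamma_{-1}/(\epsilon T)$. ∎
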